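\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{A Wiener-Type Test for Bounded-From-Below Solutions of the Hamilton-Jacobi Equation: Fuller Problems with Position Costs and a Sharp Barb\u{a}lat Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the exit time problem of steering the scalar chain of integrators $x^{(n)}=a$, $n\ge2$, to the origin. The Lagrangian is either $g(x)$ with $|a|\le1$ (the case $p=\infty$) or $g(x)+|a|^p$ with $a\in\R$ and $1<p<\infty$. Here $g$ is any continuous function that is positive away from zero. We prove that the Hamilton-Jacobi equation has exactly one continuous bounded-from-below viscosity solution vanishing at the origin if and only if
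\[
\int_1^\infty\left(\min\left\{\frac1R\int_0^Rg,\ \frac1R\int_{-R}^0g\right\}\right)^{1-\frac1{np}}R^{\frac1n-1}\,dR=\infty .
\]
The minimum cannot be taken outside the integral. The same test is necessary and sufficient for the corresponding form of Barb\u{a}lat's lemma. When the integral converges there is a continuum of solutions. For $p<\infty$ we find all of them, and they form a one-parameter family.

\medbreak\noindent{\bf Key Words and Phrases:} viscosity solutions, exit time problems, Fuller Problem, Barb\u{a}lat's lemma

\medbreak\noindent{\bf AMS Subject Classification:} 35F20, 49L25, 26D10
\end{abstract}

\section{Introduction}

If the Lagrangian of an undiscounted exit time problem has no positive lower bound, then its Hamilton-Jacobi-Bellman equation (HJBE) can have many viscosity solutions (cf.\ \cite{BCD,So99}). Malisoff \cite{M04} showed that, under standard assumptions, a continuous bounded-from-below solution that vanishes on the target must be the value function if two further conditions hold. The first, $(H_5)$, says that all motion starting outside the target has a positive cost. The second is the affordability condition
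\begin{itemize}
\item[$(H_6)$] Every trajectory with finite cost on $[0,\infty)$ is bounded.
\end{itemize}
He verifies $(H_6)$ in two ways. For the Fuller Problem $\ddot x=a$, $|a|\le1$, with Lagrangian $g(x)$, he uses a variant of Barb\u{a}lat's lemma. This needs $g$ to be of class $\mathcal{MK}$, that is, continuous, even, zero at zero, and strictly increasing on $[0,\infty)$. For eikonal equations he uses the bound on the speed, which lets the Lagrangian decay like $(1+\sqrt{|x|})^{-q}$ with $q\le2$.

Placed side by side, these examples raise a question. \emph{For exactly which position costs $g$, decaying and irregular ones included, does uniqueness hold in the Fuller Problem?} Among continuous costs satisfying $(H_5)$, this note answers the question by a single integral test. The test covers scalar chains of every order $n\ge2$, with bounded controls or with the control cost $|a|^p$, $p>1$.

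The answer has two features that one might not expect. First, $(H_6)$ is necessary as well as sufficient. This is false, even for the Fuller dynamics, if the cost may depend on the velocity (cf.\ \S\ref{vel}). Second, the test does not split into a condition at $+\infty$ and a condition at $-\infty$.

\begin{example}\label{first}
Take the Fuller dynamics and $L_j=2^{j^2}$, $j\ge1$. For $r\ge0$, set
\[
g(r)=c_+\sum_{j\ \mathrm{even}}L_j^{-1/2}e^{-r/L_j},\qquad
g(-r)=c_-\sum_{j\ \mathrm{odd}}L_j^{-1/2}e^{-r/L_j},
\]
with $c_\pm$ chosen so that $g(0)=1$. This cost is positive and decreases to zero on both sides. Uniqueness holds for each of the even costs $g(|x|)$ and $g(-|x|)$, but it fails for $g$ (cf.\ \S\ref{ends}). A trajectory can escape at finite cost by using each half-line as a run-up for crossing the expensive parts of the other.
\end{example}

The closest earlier results, besides \cite{M03,M04}, are those of Soravia \cite{So99}, Motta \cite{Mo04}, and Motta and Sartori \cite{MS}. They represent the maximal and minimal nonnegative solutions as value functions, and they obtain uniqueness when the two agree. The explicit sufficient conditions in \cite{MS} require either that all trajectories approach the target or that the Lagrangian dominate a positive increasing function of the distance to the target. Neither holds for our systems when $g$ decays. Akian, Gaubert, and Walsh \cite{AGW} represent general stationary solutions through an abstract boundary at infinity. In their language, Theorem \ref{t3} below says that escaping trajectories of finite cost all define the same boundary point. The variants of Barb\u{a}lat's lemma in \cite{FW,T} correspond to power functions $g$. We know of no earlier necessary and sufficient condition on $g$ for either the lemma or the HJBE.

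Our notation is fixed in \S\ref{defs} and the results are stated in \S\ref{main}. The lemmas are in \S\ref{lemmas}, and the test is proved in \S\ref{proofs}. Applications follow in \S\ref{apps}. In \S\ref{unb} we classify the solutions for $p<\infty$.

\section{Definitions and Hypotheses}\label{defs}

Fix an integer $n\ge2$, an exponent $p\in(1,\infty]$, and a continuous function $g:\R\to[0,\infty)$. If $p=\infty$, let $A=[-1,1]$ and $h\equiv0$. If $p<\infty$, let $A=\R$ and $h(a)=|a|^p$. The dynamics and Lagrangian are
\[
f(z,a)=(z_2,\dots,z_n,a),\qquad \ell(z,a)=g(z_1)+h(a),\qquad z\in\R^n,\ a\in A,
\]
and the target is the origin. A {\bf trajectory} is a curve $\xi=(x,\dot x,\dots,x^{(n-1)})$ whose control $a=x^{(n)}$ is $A$-valued and locally in $L^p$. We write $J(\xi;s,t)=\int_s^t\ell(\xi,a)$, and $J(\xi)$ for the total cost. The rest state $(X,0,\dots,0)$ is denoted by $[X]$. Condition $(H_5)$ is equivalent here to
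\begin{itemize}
\item[$(P)$] $g(x)>0$ for all $x\ne0$.
\end{itemize}
The value $g(0)$ may be zero or positive.

The {\bf value function} $v(z)$ is the infimum of $J(\xi)$ over trajectories that go from $z$ to $0$ in finite time. The HJBE is
\begin{equation}\label{hjb}
H(z,Dw):=\sup_{a\in A}\{-f(z,a)\cdot Dw-\ell(z,a)\}=0,\qquad z\ne0 .
\end{equation}
The Hamiltonian is continuous. For $n=2$ and $p=\infty$, this is the Fuller equation $-yw_x+|w_y|=g(x)$. An {\bf admissible solution} is a continuous function $w:\R^n\to\R$ that is bounded from below, vanishes at $0$, and is a viscosity solution of (\ref{hjb}).

A trajectory on $[0,\infty)$ is {\bf escaping} if its cost is finite and $x$ is unbounded. Let $b(z)\in[0,\infty]$ be the infimum of $J(\xi)$ over escaping trajectories from $z$. These may pass through the origin. For $c\in\R\cup\{+\infty\}$, set
\[
w_c=\min\{v,\,b+c\}.
\]
Finally, set
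\[
G_\pm(R)=\int_0^Rg(\pm r)\,dr,\quad G=\min\{G_+,G_-\},\quad
\theta=1-\frac1{np},\quad \gamma=\theta-\frac1n ,
\]
with $\theta=1$ for $p=\infty$. Since $n\ge2$ and $p>1$, we have $0<\gamma<\theta\le1$. The {\bf test integral} is
\[
W(g)=\int_1^\infty G(R)^\theta R^{-\gamma}\,\frac{dR}R .
\]
Put $R_k=2^k$. Since $G$ is nondecreasing, $W(g)$ is finite if and only if $\sum_{k\ge0}G(R_k)^\theta R_k^{-\gamma}$ is finite.

\section{Statement of Main Results and Remarks}\label{main}

\begin{theorem}\label{t1}
Let $n\ge2$ and $1<p\le\infty$, and let $g$ be continuous and satisfy $(P)$. The following are equivalent:
\begin{itemize}
\item[(i)] $W(g)=\infty$.
\item[(ii)] Condition $(H_6)$ holds.
\item[(iii)] The HJBE has exactly one admissible solution.
\end{itemize}
If they hold, that solution is $v$. Otherwise there is a continuum of nonnegative admissible solutions.
\end{theorem}

\begin{theorem}\label{t2}
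Let $n\ge2$ and $1<p\le\infty$, and let $g\ge0$ be continuous. Consider the functions $\phi:[0,\infty)\to\R$ with $\phi^{(n-1)}$ locally absolutely continuous and
\[
\phi^{(n)}\in L^p(0,\infty),\qquad \int_0^\infty g(\phi(t))\,dt<\infty .
\]
They are all bounded if and only if $W(g)=\infty$. They all satisfy $\phi^{(i)}(t)\to0$ as $t\to\infty$, for $0\le i<n$, if and only if $W(g)=\infty$ and $(P)$ holds.
\end{theorem}

\begin{theorem}\label{t3}
Let $n\ge2$ and $1<p<\infty$, and let $g$ be continuous and satisfy $(P)$ and $W(g)<\infty$. Then $v$ is an admissible solution. Each admissible solution $w$ has one and the same limit $c(w)\in\R\cup\{+\infty\}$ along all escaping trajectories, and
\[
w=\min\{v,\,b+c(w)\}.
\]
The map $w\mapsto c(w)$ is a bijection from the admissible solutions onto the interval $[-b(0),c(v)]$, and $c(v)>0$.
\end{theorem}

\begin{remark}
If $g$ is of class $\mathcal{MK}$, then $G(R)$ grows at least linearly and $W(g)=\infty$. Thus Theorem \ref{t2} contains Lemma 4.4 of \cite{M04}, and Theorem \ref{t1} contains the case $k=0$ of Corollary 6.1 and Remark 6.3 there. For $p=\infty$ and $W(g)<\infty$, we prove nonuniqueness but do not classify the solutions.
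\end{remark}

\begin{remark}
For $n=1$ and $|a|\le1$, condition $(H_6)$ holds exactly when $G_+(\infty)=G_-(\infty)=\infty$, so the two ends can be tested separately. Their interaction for $n\ge2$ is an effect of inertia.
\end{remark}

\section{Main Lemmas}\label{lemmas}

We will repeatedly use the following consequence of Taylor's formula and the equivalence of norms on polynomials of degree less than $n$. There is a constant $K=K(n)\ge1$ such that, on every interval $I$ of length $\tau$,
\begin{equation}\label{interp}
\tau^i\sup_I|x^{(i)}|\le K\Big(\sup_I|x|+\tau^{n-1}\int_I|x^{(n)}|\Big),\qquad 0\le i<n .
\end{equation}
In particular, a trajectory with finite cost is bounded if and only if $x$ is. So $(H_6)$ says that there are no escaping trajectories.

Let $Q_z$ be the polynomial of degree less than $n$ with $Q_z^{(i)}(0)=z_{i+1}$ for $0\le i<n$. Fix a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. The letter $C$ denotes constants that may change from line to line.

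\begin{lemma}\label{dpp}
Let $w$ be an admissible solution.
\begin{itemize}
\item[(a)] For every trajectory and all $s\le t$, $\ w(\xi(s))\le J(\xi;s,t)+w(\xi(t))$.
\item[(b)] From every point there is a trajectory along which (a) is an equality, and which either ends at $0$ in finite time or is defined on $[0,\infty)$ and has finite cost. We call it {\bf calibrated}.
\end{itemize}
For $p=\infty$, this also holds for any continuous Lagrangian $\ell(z)\ge0$.
\end{lemma}

\begin{proof}
We use Lemmas 4.1--4.3 of \cite{M04} (see also \cite[Chapter III]{BCD}) in the following form. Suppose that the control set is compact, the dynamics is continuous, uniformly Lipschitz in the state, and small-time controllable to the target, and the Lagrangian is continuous and nonnegative. Let $w$ be a continuous viscosity solution on $\Omega=\R^n\setminus\{0\}$. Then (a) holds along relaxed trajectories in $\Omega$. Moreover, each compact subset of $\Omega$ admits a $\delta>0$ such that each of its points starts a relaxed trajectory in $\Omega$, of duration $\delta$, along which equality holds.

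For a trajectory that meets the origin, apply (a) before the first visit and after the last visit, using the continuity of $w$. For (b), concatenate the arcs with equality, choosing each $\delta$ from the first set of a fixed compact exhaustion of $\Omega$ whose interior contains the current point. If the total duration is finite, the endpoint must be $0$. If it is infinite, the cost is finite because $w$ is bounded from below. For $p=\infty$, relaxed trajectories are ordinary ones, so the proof is complete.

For $p<\infty$ we make a standard change of time (cf.\ \cite{Mo04}). Let $\omega(a)=(1+|a|^p)^{-1}$. The data $(\omega f,\omega\ell)$ extend continuously to $a\in[-\infty,\infty]$, with the value $(0,1)$ at $a=\pm\infty$, and they satisfy the hypotheses above. Their Hamiltonian has the same sign as $H$, so $w$ solves the new equation. Every original trajectory is a time change of a new one with the same cost, which gives (a).

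Conversely, take a new trajectory with time variable $s$ and relaxed control $m_s$. Set $dt=(\int\omega\,dm_s)\,ds$. In the time $t$ it is an original trajectory, whose control is the mean of $a$ with respect to the normalization of $\omega\,dm_s$. By Jensen's inequality, the cost does not increase. Since $\omega\ell\ge1-\omega$, the $s$-duration is at most the $t$-duration plus the new cost. So infinite $s$-duration at finite cost gives infinite $t$-duration. Together with (a), this proves (b).
\end{proof}

\begin{lemma}\label{basic}
Assume $(P)$.
\begin{itemize}
\item[(a)] $v$ is finite and upper semicontinuous, and $v(z)\to0$ as $z\to0$.
\item[(b)] A trajectory on $[0,\infty)$ with finite cost either escapes or tends to $0$.
\item[(c)] $v(z)\ge c_0:=\min\{1,G(1)/(2K)\}>0$ whenever $|z_1|\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\chi(t/T)Q_z(t)$ steers $z$ to $0$. Its $n$th derivative is small if $T$ is large, and also if $T$ is fixed and $z$ is small. So $v$ is finite, and $v(z)\to0$ as $z\to0$. Using a nearly optimal control for $z$ from a nearby point, and then this limit, gives upper semicontinuity.

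(b) If $x$ is bounded, then it is Lipschitz by (\ref{interp}). The integrable function $g(x(t))$ is then uniformly continuous, so it tends to $0$. By $(P)$, $x(t)\to0$. Now (\ref{interp}) gives $\limsup_{t\to\infty}|x^{(i)}(t)|\le K\tau^{n-i-1/p}\|a\|_p$ for every $\tau>0$ and $i<n$. Let $\tau\to0$.

(c) Take a trajectory from $z$ to $0$ with cost at most $1$, so that $\|a\|_p\le1$. Extend it by zero. After the last time at which $|x|=1$, inequality (\ref{interp}) with $\tau=1$ gives $|\dot x|\le2K$. The cost of the remaining motion to the origin is therefore at least $G(1)/(2K)$.
\end{proof}

The next two lemmas contain the test. Neither uses $(P)$. Given an escaping trajectory from $z$, extend $x$ to $t\le0$ by $\chi(-t/T)Q_z(t)$, with $T$ large. Then $x=0$ on $(-\infty,-T]$ and $a\in L^p(\R)$. For $k\ge0$, let $t_k$ be the first time at which $|x|=R_k$, and let $\eps_k$ be the sign of $x(t_k)$. For $k\ge1$, set
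\[
I_k=[t_{k-1},t_k],\quad V_k=\max_{I_k}|\dot x|,\quad \tau_k=\frac{R_k}{V_k},\quad J_k=\int_{I_k}g(x)\,dt .
\]
If $p<\infty$, also set $E_k=\int_{I_k}(\mathcal Ma)^p\,dt$, where $\mathcal M$ is the uncentered Hardy-Littlewood maximal operator. Then $\sum J_k<\infty$, and $\sum E_k<\infty$ because $\mathcal M$ is bounded on $L^p$. The idea of bounding an intermediate derivative by the maximal function of the highest one comes from pointwise interpolation inequalities (cf.\ \cite{MSh}).

\begin{lemma}\label{lower}
Every escaping trajectory satisfies
\begin{equation}\label{sum}
\sum_{k\ge0}G_{\eps_k}(R_k)^\theta R_k^{-\gamma}<\infty .
\end{equation}
If $p<\infty$, it also satisfies
\begin{equation}\label{energy}
\tau_k\,(R_k/\tau_k^{\,n})^p\le CE_k,\qquad k\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $m_k=\int_{I_k}g(x)|\dot x|\,dt$, and let $m_0$ be the same integral over $[-T,t_0]$. Then
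\begin{equation}\label{mass}
\tau_km_k/R_k\le J_k,\qquad k\ge1 .
\end{equation}
Choose $s\in I_k$ with $|\dot x(s)|=V_k$, and put $\tau=2K\tau_k$. Since $|x|\le R_k$ on $(-\infty,s]$, inequality (\ref{interp}) with $i=1$ gives
\begin{equation}\label{avg}
\frac1\tau\int_{s-\tau}^s|a|\,dt\ge\frac{R_k}{\tau^n}.
\end{equation}
If $p=\infty$, this yields $R_k^{1/n}\le C\tau_k$. Then (\ref{mass}) gives $m_kR_k^{-\gamma}\le CJ_k$.

Let $p<\infty$. Since $x$ moves by at least $R_k/2$ during $I_k$, we have $|I_k|\ge\tau_k/2$. So the points of $I_k$ within distance $\tau_k/4$ of $s$ have measure at least $\tau_k/4$. At these points, $\mathcal Ma\ge R_k/(2\tau^n)$ by (\ref{avg}). This proves (\ref{energy}). Combining it with (\ref{mass}),
\[
m_k^\theta R_k^{-\gamma}
=\Big(\frac{\tau_km_k}{R_k}\Big)^{\theta}\Big(\tau_k\Big(\frac{R_k}{\tau_k^{\,n}}\Big)^p\Big)^{1-\theta}\le C(J_k+E_k).
\]

In both cases, $\sum m_k^\theta R_k^{-\gamma}<\infty$. By the time $t_k$, the function $x$ has swept the segment from $0$ to $\eps_kR_k$. Hence $G_{\eps_k}(R_k)\le m_0+\dots+m_k$. Since $\theta\le1$ and $\gamma>0$,
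\[
\sum_kG_{\eps_k}(R_k)^\theta R_k^{-\gamma}\le\sum_jm_j^\theta\sum_{k\ge j}R_k^{-\gamma}\le C\sum_jm_j^\theta R_j^{-\gamma}<\infty .\qedhere
\]
\end{proof}

A single trajectory may stop at a point where $g$ is very large. We avoid this by averaging over the stopping points. For a sign $\eps$, let $U(\eps,R)$ be the uniform distribution on the interval $\eps\,[5R/8,7R/8]$.

\begin{lemma}\label{hop}
Let $R'\in\{R,2R\}$, and let $X$ and $X'$ be independent with laws $U(\eps,R)$ and $U(\eps',R')$. Put $\Gamma=1+G_\eps(R)+G_{\eps'}(R')$. There is a random trajectory from $[X]$ to $[X']$ whose expected cost is at most $C\,\Gamma^\theta R^{-\gamma}$, where $C=C(n,p)$.
\end{lemma}

\begin{proof}
For $0\le t\le T$, let
\[
x(t)=\chi(t/T)X+(1-\chi(t/T))X' .
\]
Then $|x^{(n)}|\le CR/T^n$. For fixed $t$, one of the two coefficients is at least $1/2$. By independence, $x(t)$ has a density bounded by $8/R$. It takes values in $\eps[0,R]\cup\eps'[0,R']$, so
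\[
\E\int_0^Tg(x(t))\,dt\le 8\,T\,\Gamma/R .
\]
For $p=\infty$, take $T=CR^{1/n}$, which makes $|x^{(n)}|\le1$. For $p<\infty$, the control costs at most $CT^{1-np}R^p$, and we take $T^{np}=R^{p+1}/\Gamma$.
\end{proof}

\begin{lemma}\label{sol}
Assume $(P)$. The function $w_c$ is an admissible solution whenever $0\le c\le c_0$. If $p<\infty$, it is an admissible solution whenever $b(0)+c\ge0$.
\end{lemma}

\begin{proof}
In both cases $w_c$ is finite and bounded from below, and $w_c(0)=0$. The main point is continuity.

\smallskip\noindent{\bf Step 1: Continuity for $p<\infty$.}
Adding $\chi(t/\delta)Q_{z'-z}(t)$ to $x$ turns a trajectory from $z$ into one from $z'$, with no change after the time $\delta$. Fix $\delta$. The change in cost tends to zero with $|z'-z|$, uniformly over bounded $z$ and trajectories of bounded cost. Since $b\le v+b(0)$ and $b(0)\le J+b(z)$ for any trajectory from $0$ to $z$ with cost $J$, the function $b$ is either identically $+\infty$ or locally bounded. In the second case it is therefore continuous.

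Near a point $z\ne0$, trajectories of bounded cost need a time at least some $\delta>0$ to reach the origin, by H\"older's inequality. So the same argument shows that $v$ is continuous at $z$. Continuity at $0$ is in Lemma \ref{basic}(a).

\smallskip\noindent{\bf Step 2: Upper semicontinuity for $p=\infty$.}
By Lemma \ref{basic}(a), it suffices to treat $b$. Let $\xi$ be an escaping trajectory from $z$ with control $a$. We show that $\limsup_{z'\to z}b(z')\le J(\xi)$.

Suppose first that $a$ is eventually equal to a constant $\eps=\pm1$. Use the same control from each $z'$ near $z$, obtaining $\xi'$. For large $t$, its first coordinate $x'$ is a polynomial $\eps t^n/n!+O(t^{n-1})$, uniformly in $z'$. A change of variables shows that $J(\xi';t,\infty)$ is uniformly comparable to
\[
\int_{|x'(t)|}^\infty g(\eps r)\,r^{1/n-1}\,dr .
\]
This integral converges, as we see by taking $z'=z$. So the tails are uniformly small, and $J(\xi')\to J(\xi)$ as $z'\to z$.

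Now suppose that $a$ is not eventually equal to $1$ or to $-1$. The set of points reachable from $z$ at time $T$ is convex. If $\xi(T)$ is on its boundary, a supporting hyperplane shows that $a$ is the sign of a nonzero polynomial of degree less than $n$, a.e.\ on $[0,T]$. This cannot hold for all $T$, so $\xi(T)$ is an interior point for some $T$. By linearity, each $z'$ near $z$ can be steered to $\xi(T)$ in time $T$ by a control $(1-\lambda)a+\lambda\tilde a$, with $|\tilde a|\le1$ and $\lambda\le C|z'-z|$. After that we follow $\xi$. The cost again tends to $J(\xi)$.

\smallskip\noindent{\bf Step 3: Lower semicontinuity for $p=\infty$.}
Let $z^j\to z$ and $w_c(z^j)\to m$. Choose trajectories $\xi_j$ from $z^j$, of durations $T_j\le\infty$, that end at $0$ or escape. Choose them so that their payoffs tend to $m$, where the payoff is the cost, increased by $c$ in the case of escape. Along a subsequence, $T_j\to T$ and $\xi_j$ converges locally uniformly to a trajectory $\xi$ from $z$, with $J(\xi)\le m$.

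If $T<\infty$, then $\xi(T)=0$ and $v(z)\le m$. If $T=\infty$ and $\xi(t)\to0$, then $v(z)\le m$ by Lemma \ref{basic}(a). Otherwise $\xi$ escapes, by Lemma \ref{basic}(b). Take any $t$ with $|x(t)|>1$. For large $j$, the payoff of $\xi_j$ is at least $J(\xi_j;0,t)+c$. This is clear if $\xi_j$ escapes, and it follows from Lemma \ref{basic}(c) and $c\le c_0$ if it does not. Such $t$ can be arbitrarily large, so $b(z)+c\le J(\xi)+c\le m$.

\smallskip\noindent{\bf Step 4: The equation.}
By concatenation, $w_c$ satisfies the inequality in Lemma \ref{dpp}(a). Applying it to constant controls shows that $w_c$ is a subsolution.

Suppose that $\varphi\in C^1$, that $w_c-\varphi$ has a strict local minimum equal to $0$ at $z\ne0$, and that $H(z,D\varphi(z))<0$. Choose a closed ball $B\not\ni0$ about $z$ and a $\delta>0$ such that $H(\cdot,D\varphi)\le0$ in $B$ and $w_c\ge\varphi+\delta$ on $\partial B$. The quantity $J(\xi;0,t)+\varphi(\xi(t))$ is nondecreasing while $\xi$ stays in $B$. Every trajectory competing for $w_c(z)$ leaves $B$. Hence $w_c(z)\ge\varphi(z)+\delta$, a contradiction.
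\end{proof}

\section{Proof of Theorems \ref{t1} and \ref{t2}}\label{proofs}

We first show that
\begin{equation}\label{key}
\text{an escaping trajectory exists}\iff W(g)<\infty .
\end{equation}
If one exists, then $W(g)<\infty$ by (\ref{sum}). Conversely, let $W(g)<\infty$. Choose signs $\eps_k$ with $G_{\eps_k}(R_k)=G(R_k)$, and independent variables $X_k$ with laws $U(\eps_k,R_k)$. Join each $[X_k]$ to $[X_{k+1}]$ by Lemma \ref{hop}. The expected total cost is at most
\[
C\sum_{k\ge0}\big(1+G(R_k)+G(R_{k+1})\big)^\theta R_k^{-\gamma}<\infty .
\]
So some realization has finite cost. It is unbounded and its control is in $L^p$, so its duration is infinite. This proves (\ref{key}).

\begin{proof}[Proof of Theorem \ref{t2}]
For $p=\infty$, a linear change of time reduces to $|\phi^{(n)}|\le1$. The first assertion is then (\ref{key}). If $(P)$ also holds, Lemma \ref{basic}(b) gives the convergence. If $g(x_0)=0$ for some $x_0\ne0$, then $\phi\equiv x_0$ shows that convergence to zero fails.
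\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By (\ref{key}), conditions (i) and (ii) are equivalent. Assume that they hold. Then $b\equiv+\infty$, so $v=w_0$ is an admissible solution by Lemma \ref{sol}. Let $w$ be any admissible solution. Lemma \ref{dpp}(a) gives $w\le v$. A calibrated trajectory from $z$ either ends at $0$ or, by Lemma \ref{basic}(b), tends to $0$. Along it,
\[
w(z)=J(\xi;0,t)+w(\xi(t))\ge v(z)-v(\xi(t))+w(\xi(t)),
\]
and the last two terms tend to zero. So $w=v$.

If (i) fails, take an escaping trajectory $\xi$. Then $b(\xi(t))\to0$, while $v(\xi(t_k))\ge c_0$ for large $k$. Hence $w_c(\xi(t_k))\to c$ for $0\le c\le c_0$. By Lemma \ref{sol}, these functions $w_c$ are distinct nonnegative admissible solutions.
\end{proof}

\section{Three Applications}\label{apps}

\subsection{Decaying Lagrangians}

Let $p=\infty$ and let $g$ be even and satisfy $(P)$. By Fubini's theorem, uniqueness holds if and only if
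\[
\int_1^\infty g(r)\,r^{1/n-1}\,dr=\infty .
\]
For the Lagrangian $g(x)=(1+\sqrt{|x|})^{-q}$ of \cite[\S6.2]{M04} and any $p\in(1,\infty]$, the test gives uniqueness exactly when $q\le2/(n-1/p)$. For the Fuller dynamics this is $q\le1$. The test also resolves the borderline. For instance, let $n=p=2$, and let $g$ satisfy $(P)$ and be comparable to $|x|^{-2/3}(\log|x|)^{-\beta}$ at infinity. Then uniqueness holds exactly when $\beta\le4/3$.

\begin{remark}
The sufficiency of the test for $(H_6)$ extends to $x\in\R^d$, with $|a|$ the Euclidean norm. Let $G(R)$ be the infimum of $\int g\,|dx|$ over curves from $0$ to the sphere of radius $R$. This is the minimum on that sphere of the value function for the eikonal equation $|Du|=g$ with target $0$. The proof of Lemma \ref{lower} applies with $G(R_k)$ in place of $G_{\eps_k}(R_k)$. So $W(g)=\infty$ implies $(H_6)$, and the growth of one eikonal solution can be used to check affordability for every order $n\ge2$. We make no claim of necessity for $d\ge2$.
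\end{remark}

\subsection{The Two Ends Cannot Be Tested Separately}\label{ends}

We verify Example \ref{first} for all $n$ and $p$. Put $\kappa=\gamma/\theta\in(0,1)$, so that
\[
W(g)=\int_1^\infty\big(G(R)R^{-\kappa}\big)^\theta\,\frac{dR}R .
\]
Define $g$ as in the example, with $L_j^{\kappa-1}$ in place of $L_j^{-1/2}$. (For $n=2$ and $p=\infty$, we have $\kappa=1/2$.) Up to constant factors, $G_\pm(R)R^{-\kappa}$ equals
\[
\sum_j\min\big\{(L_j/R)^\kappa,\ (R/L_j)^{1-\kappa}\big\},
\]
where $j$ runs over the even indices for $+$ and the odd indices for $-$.

This sum is at least $1/2$ on $[L_j,2L_j]$ for each $j$ of the relevant parity. So the test integrals of $g(|x|)$ and $g(-|x|)$ both diverge.

Now let $L_j\le R\le L_{j+1}$. For one of the two parities, every index $i$ of that parity satisfies $|\log_2(R/L_i)|\ge j$. Hence $G(R)R^{-\kappa}\le C2^{-\delta j}$, where $\delta=\min\{\kappa,1-\kappa\}$. Therefore
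\[
W(g)\le C\Big(1+\sum_{j\ge1}(2j+1)\,2^{-\delta\theta j}\Big)<\infty ,
\]
and uniqueness fails for $g$. By (\ref{sum}), the signs $\eps_k$ of an escaping trajectory cannot be eventually constant. So every such trajectory is unbounded both above and below.

\subsection{Velocity-Dependent Lagrangians}\label{vel}

We show that (iii) does not imply (ii) for general Lagrangians. Take $\dot x=y$, $\dot y=a\in[-1,1]$, and
\[
\ell(x,y)=\min\{1,\ e^{-y}+|s|\},\qquad s=x-y^2/2 .
\]
The trajectory with $a\equiv1$ and $s\equiv0$ has finite cost, so $(H_6)$ fails. \emph{Nevertheless, $v$ is the unique admissible solution.}

Write $\langle s,y\rangle$ for the point $(s+y^2/2,y)$. We have $\dot s=y(1-a)$, and $\ell=1$ outside $\Sigma=\{|s|<1,\ y>0\}$. We need two facts.

First, going from a point with $s\ge-1$ and $y=Y\ge3$ to the line $y=0$ costs at least $Y-1$. Indeed, $x$ increases until that line is reached, so $s\ge1$ whenever $y\le Y-1$.

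Second, a trajectory with finite cost on $[0,\infty)$ has $y\to+\infty$, because $y$ is Lipschitz and $\min\{1,e^{-y}\}$ is integrable in time. Then $s$ is eventually nondecreasing, and its limit must be $0$.

By the first fact, trajectories that reach the origin with bounded cost have $y$ bounded while in $\Sigma$. So $\ell$ has a positive lower bound along them, and their durations are bounded. The arguments of Lemma \ref{basic}(a) and of Steps 3 and 4 of Lemma \ref{sol} then show that $v$ is an admissible solution.

Let $w$ be any admissible solution. By the second fact, a calibrated trajectory from $\langle\sigma,Y\rangle$ with $\sigma>0$ and $Y\ge3$ must reach $y=0$. So $w(\langle\sigma,Y\rangle)\ge Y-1+\inf w$. By continuity, this also holds for $\sigma=0$.

Suppose that some calibrated trajectory $\xi$ is defined on $[0,\infty)$. Fix a large $T$ and put $Y=y(T)$. For large $t$, the control $a\equiv1$ leads from $\langle s(t),Y\rangle$ to $\xi(t)$. On $[T,t]$, the trajectory $\xi$ passes through the same values of $y$, at speed $|\dot y|\le1$ and with $s\le s(t)\le0$. So the new arc costs at most $J(\xi;T,t)$, and
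\[
w(\langle s(t),Y\rangle)\le J(\xi;T,t)+w(\xi(t))=w(\xi(T))\le w(\xi(0)).
\]
Letting $t\to\infty$ gives $y(T)-1+\inf w\le w(\xi(0))$, which is impossible for large $T$. Thus all calibrated trajectories end at the origin, and $w=v$.

\section{Problems with Unbounded Control Sets}\label{unb}

When $p<\infty$, a trajectory can be brought to rest by a change of its clock. This lets us pass between any two escaping trajectories almost for free.

\begin{lemma}\label{transfer}
Let $p<\infty$, and let $\xi$ and $\xi'$ be escaping trajectories. There are times $s_k,s'_k\to\infty$ and trajectories from $\xi(s_k)$ to $\xi'(s'_k)$ whose costs tend to zero.
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{lower} for $\xi$, with $k$ so large that $t_{k-1}\ge0$. Let $X$ have the law $U(\eps_k,R_k)$, let $S$ be the first time at which $x=X$, and put $\sigma=\tau_k/8$. We have $|x|\le R_k/2$ up to $t_{k-1}$, $|x(t_k)|=R_k$, and $|\dot x|\le V_k$ on $I_k$. Hence $[S-\sigma,S+\sigma]\subset I_k$. For a Borel set $B\subset I_k$, the event $S\in B$ forces $X\in x(B)$, a set of measure at most $V_k|B|$. So $S$ has a density bounded by $4/\tau_k$.

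Fix a smooth $\psi:[0,2]\to[0,1]$ with $0\le\psi'\le1$, such that $\psi=0$ near $0$ and $\psi(u)=u-1$ near $2$. Define
\[
y_\pm(t)=x\big(S\pm\sigma\psi(\pm t/\sigma)\big),\qquad 0\le\pm t\le2\sigma .
\]
Then $y_-$ leads from $\xi(S-\sigma)$ to $[X]$, and $y_+$ leads from $[X]$ to $\xi(S+\sigma)$. The bound on the density gives $\E\,g(y_\pm(t))\le4J_k/\tau_k$ for each $t$. So $\E\int g(y_\pm)\,dt\le J_k$.

By the chain rule,
\[
|y_\pm^{(n)}|\le(\psi')^n|a|+C\sum_{i=1}^{n-1}\sigma^{i-n}|x^{(i)}| ,
\]
where $a$ and $x^{(i)}$ are evaluated at the changed time. Since $(\psi')^{np}\le\psi'$, the $p$th power of the first term has integral at most $\int_{I_k}|a|^p\le E_k$. By (\ref{interp}), the second term is at most
\[
C\Big(R_k\sigma^{-n}+\sigma^{-1}\int_{S-\sigma}^{S+\sigma}|a|\Big).
\]
By (\ref{energy}) and H\"older's inequality, its $p$th power has integral at most $CE_k$. Thus $y_\pm$ have expected costs at most $C(J_k+E_k)$, which tends to zero.

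Make the same construction for $\xi'$, with a variable $X'$ of law $U(\eps'_k,R_k)$ that is independent of $X$. Lemma \ref{hop} joins $[X]$ to $[X']$ at an expected cost of at most
\[
C\big(1+G_{\eps_k}(R_k)+G_{\eps'_k}(R_k)\big)^\theta R_k^{-\gamma}.
\]
This tends to zero by (\ref{sum}), applied to both trajectories. Concatenate $y_-$ for $\xi$, this arc, and $y_+$ for $\xi'$. For each $k$, choose a realization whose cost is at most the expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $w$ be an admissible solution and $\xi$ an escaping trajectory. By Lemma \ref{dpp}(a), $J(\xi;0,t)+w(\xi(t))$ is nondecreasing. So $w(\xi(t))$ has a limit in $\R\cup\{+\infty\}$. By Lemmas \ref{transfer} and \ref{dpp}(a), the limit along $\xi$ is at most the limit along any other escaping trajectory. By symmetry, all these limits have a common value $c(w)$.

Lemma \ref{dpp}(a) now gives $w\le\min\{v,b+c(w)\}$. For the reverse inequality, take a calibrated trajectory from $z$. If it ends at $0$ or tends to $0$, then $w(z)\ge v(z)$, as in \S\ref{proofs}. Otherwise it escapes, and $w(z)=J(\xi)+c(w)\ge b(z)+c(w)$. This proves the formula for $w$, and with it the injectivity of $w\mapsto c(w)$.

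By Lemma \ref{sol}, $v=w_{+\infty}$ is an admissible solution, and $c(v)\ge c_0>0$ by Lemma \ref{basic}(c). From $w(0)=0$ and $w\le v$ we get $-b(0)\le c(w)\le c(v)$. Conversely, let $c$ lie in this interval. Then $w_c$ is an admissible solution by Lemma \ref{sol}. Since $b$ tends to zero along escaping trajectories, $c(w_c)=\min\{c(v),c\}=c$.
\end{proof}

\end{document}
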